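# Arbitrary Accuracy of Control Koopman Operators by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives an elementary proof of the arbitrary-accuracy theorem of Bevanda et al. for control Koopman operators in reproducing kernel Hilbert spaces (RKHSs). The theorem states that finite-rank models come arbitrarily close to the representation bias in operator norm, and that this bias vanishes for universal state and control kernels. Earlier arguments combine Hilbert–Schmidt theory with separate density theorems. We derive both assertions from one inequality, obtained by interpolating the successor feature with hat functions. Only uniform continuity, the Cauchy–Schwarz inequality and orthogonal projection are needed. For universal kernels, the same construction is accurate at every state and input.

**Index Terms**—Koopman operators, Nonlinear control systems, Kernel methods, Finite-rank approximation, Reproducing kernel Hilbert spaces

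## I. Introduction

Operator models describe a nonlinear system through the linear evolution of its observables. The price of linearity is infinite dimension, so their use rests on a guarantee that finite-rank models can be accurate. For control systems, Bevanda, Driessen, Iacob, Sosnowski, Tóth and Hirche provide such a guarantee in [1, Theorem 2]. It is the main approximation result of their nonparametric framework, and our purpose is to simplify its proof.

*Approximation for autonomous systems:* Existing arguments start from the theorem that an RKHS with bounded kernel has a Hilbert–Schmidt (HS) inclusion into $L^2$ [2, Chapter 4.3]. Mollenhauer and Koltai [3, Theorem 3.2 and Corollary 3.4] then pass to regression in a vector-valued RKHS. Kostic et al. [4, Proposition 1] instead truncate the singular value decomposition of the restricted Koopman operator and replace each retained singular function by a nearby RKHS element. Theirs is the shortest earlier argument known to us. It treats the unbiased case, and extends to the biased one by projecting first. Any orthonormal basis can stand in for the singular vectors, but the HS property is still what makes the discarded tail small.

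*Approximation for control systems:* The proof in [1] follows the vector-valued route, and the recent treatment [5] also works with HS operators. Inputs add a second task, which is to deduce from the universality of two separate kernels that the bias is zero. This is done by invoking density of the tensor product RKHS in $L^2$. That fact follows from the universality of product kernels [6, Theorem 5] and the density of continuous functions in $L^2$. Table I lists the ingredients of each route.

**Table I.** Results used in a complete proof of the theorem.

| Approach | HS inclusion | Truncation of HS operators | Vector-valued RKHS | Density of the product RKHS in $L^2$ |
|---|---|---|---|---|
| [1], or [3] adapted to inputs | yes | yes | yes | yes |
| [4] adapted to inputs | yes | yes | no | yes |
| **This paper** | **no** | **no** | **no** | **no** |

*Our approach:* We interpolate on a state–input grid. The interpolant has finite rank because finitely many hat functions meet the domain. Each hat function is also a function of the state times a function of the input, so universality can be applied to one factor at a time. One estimate thus does the work of both the truncation and the density theorems.

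The tools are classical. Approximation by partitions of unity goes back at least to Dieudonné [7] and is standard for vector-valued functions [8]. Grid approximations of transfer operators appear in [9], [10]. The replacement of finitely many functions by RKHS elements is taken from [4].

*Contribution:* From a single inequality (Lemma 1), we prove all assertions of [1, Theorem 2] under the hypotheses of that paper (Theorem 1). None of the works above is used in the proof. The argument also avoids a step of [1] that fails in general (Remark 1), and it yields prediction accuracy that is uniform in state and input (Corollary 1).

*Notation:* We write $[r]\triangleq\{1,\dots,r\}$. The RKHS $\mathcal H_X$ has kernel $k_X$ and feature map $\phi_X(\boldsymbol x)\triangleq k_X(\cdot,\boldsymbol x)$, so that $h(\boldsymbol x)=\langle h,\phi_X(\boldsymbol x)\rangle$. The same convention applies to $\mathcal H_U$ and $\mathcal H_Z$. An unmarked $\|\cdot\|$ is the Hilbert norm of a vector or the operator norm of an operator, and $\|\cdot\|_\infty$ is the supremum norm. Image and closure are denoted by $\operatorname{Im}$ and $\operatorname{cl}$. Finite-rank operators are understood to be bounded, and hence belong to the Hilbert–Schmidt class $\mathrm{HS}$.

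*Organization:* Section II fixes the setting, Section III contains the proof and its consequences, and Section IV concludes. The Appendix, which is not needed for the theorem, covers unbounded domains and discontinuous dynamics.

## II. Preliminaries and Problem Statement

### A. Modeling Paradigms

*State-space:* As throughout [1], the system is

$$
\boldsymbol x_{k+1}=\mathsf f(\boldsymbol x_k,\boldsymbol u_k),
$$

where $\mathbb X\subset\mathbb R^{n_x}$ and $\mathbb U\subset\mathbb R^{n_u}$ are compact and $\mathsf f:\mathbb X\times\mathbb U\to\mathbb X$ is continuously differentiable. Put $\boldsymbol z\triangleq(\boldsymbol x,\boldsymbol u)\in\mathbb Z\triangleq\mathbb X\times\mathbb U$ and $d\triangleq n_x+n_u$. The data distribution $\nu$ is a Borel probability measure on $\mathbb Z$, not necessarily a product measure. Any other nonzero finite measure reduces to this case by scaling.

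*Operator-theoretic:* Given a measure $\mu'$ on $\mathbb X$, the control Koopman operator is $\mathcal G:L^2_{\mu'}\to L^2_\nu$, $\mathcal Gh\triangleq h\circ\mathsf f$.

### B. Hypothesis Spaces

Let $\mathcal H_X,\mathcal H_U,\mathcal H_Z$ be real RKHSs on $\mathbb X,\mathbb U,\mathbb Z$. We keep the two assumptions of [1].

**Assumption 1.** The operator $\mathcal G$ is bounded.

**Assumption 2.** Both $\mathcal H_X$ and $\mathcal H_Z$ are separable. Their kernels are continuous, with $k_X$ bounded $\mu'$-a.e. and $k_Z$ bounded $\nu$-a.e.

The relation $\mathcal H_Z\supseteq\mathcal H_U\otimes\mathcal H_X$ implies that $a(\boldsymbol x)b(\boldsymbol u)$ belongs to $\mathcal H_Z$ whenever $a\in\mathcal H_X$ and $b\in\mathcal H_U$. An RKHS on a compact set is *$C_0$-universal* if it is a dense subspace of the continuous functions under $\|\cdot\|_\infty$.

### C. Problem Statement

Let $S:\mathcal H_Z\to L^2_\nu$ be the inclusion, and let $\mathcal T:\mathcal H_X\to L^2_\nu$, $\mathcal Th\triangleq h\circ\mathsf f$, be the restriction of $\mathcal G$. Both are bounded, because the kernels are continuous on compact sets. Let $P$ be the orthogonal projector of $L^2_\nu$ onto $\operatorname{cl}(\operatorname{Im}S)$. The *operator norm error* of a model $G:\mathcal H_X\to\mathcal H_Z$ and the *representation bias* are

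$$
\mathsf E(G)\triangleq\|\mathcal T-SG\|,\qquad \mathsf B\triangleq\|(I-P)\mathcal T\|.
$$

The problem is to determine how small $\mathsf E(G)$ can be when $G$ has finite rank.

## III. Control Koopman Operator Approximations

### A. Interpolating the successor feature

The *successor feature* $\psi\triangleq\phi_X\circ\mathsf f$ satisfies $h(\mathsf f(\boldsymbol z))=\langle h,\psi(\boldsymbol z)\rangle$. It is continuous, since

$$
\|\phi_X(\boldsymbol x)-\phi_X(\boldsymbol x')\|^2=k_X(\boldsymbol x,\boldsymbol x)-2k_X(\boldsymbol x,\boldsymbol x')+k_X(\boldsymbol x',\boldsymbol x').
$$

The *hat functions* of mesh $\eta>0$, one for each integer vector $\boldsymbol m$, are

$$
\boldsymbol z\mapsto\prod_{j=1}^d\max\{0,\,1-|z_j/\eta-m_j|\}.
$$

They are continuous and nonnegative. They sum to one, because in each coordinate the only contributions are of the form $1-s$ and $s$. Let $w_1,\dots,w_r$ be the finitely many hat functions that do not vanish identically on $\mathbb Z$, and pick $\boldsymbol z^{(i)}\in\mathbb Z$ with $w_i(\boldsymbol z^{(i)})>0$. Define $L:\mathcal H_X\to L^2_\nu$ by

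$$
Lh\triangleq\sum_{i\in[r]}h(\mathsf f(\boldsymbol z^{(i)}))\,w_i .
$$

**Lemma 1.** For every $\varepsilon>0$, a sufficiently fine mesh gives $\|\mathcal T-L\|\le\varepsilon$.

*Proof:* By uniform continuity, choose $\eta$ such that $\|\psi(\boldsymbol z)-\psi(\boldsymbol z')\|\le\varepsilon$ whenever $\|\boldsymbol z-\boldsymbol z'\|_\infty<2\eta$. This applies to $\boldsymbol z'=\boldsymbol z^{(i)}$ if $w_i(\boldsymbol z)>0$. Hence, for all $\boldsymbol z\in\mathbb Z$ and $h\in\mathcal H_X$,

$$
\big|h(\mathsf f(\boldsymbol z))-[Lh](\boldsymbol z)\big|
=\Big|\sum_{i\in[r]}w_i(\boldsymbol z)\big\langle h,\psi(\boldsymbol z)-\psi(\boldsymbol z^{(i)})\big\rangle\Big|
\le\varepsilon\|h\|. \tag{1}
$$

Square and integrate with respect to $\nu$. ∎

### B. Approximating the operator

**Theorem 1 (Arbitrary accuracy, [1, Theorem 2]).** Suppose that Assumptions 1 and 2 hold and that $\mathcal H_Z\supseteq\mathcal H_U\otimes\mathcal H_X$.

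1. For each $\delta>0$, some finite-rank $G\in\mathrm{HS}(\mathcal H_X,\mathcal H_Z)$ satisfies $\mathsf E(G)<\mathsf B+\delta$.
2. Finite-rank models with $\mathsf E(G)<\delta$ exist for all $\delta>0$ if and only if $\mathsf B=0$. This is the case when $\mathcal H_X$ and $\mathcal H_U$ are $C_0$-universal.

*Proof:* Fix $\varepsilon>0$ and take $L$ from Lemma 1.

*Item 1:* For $g_1,\dots,g_r\in\mathcal H_Z$, the finite-rank operator

$$
Gh\triangleq\sum_{i\in[r]}h(\mathsf f(\boldsymbol z^{(i)}))\,g_i \tag{2}
$$

satisfies $\|PL-SG\|\le\sum_i\|\psi(\boldsymbol z^{(i)})\|\,\|Pw_i-Sg_i\|$. Since $Pw_i\in\operatorname{cl}(\operatorname{Im}S)$, we can choose the $g_i$ to make this finite sum less than $\varepsilon$. Then

$$
\mathsf E(G)\le\|(I-P)\mathcal T\|+\|P(\mathcal T-L)\|+\|PL-SG\|<\mathsf B+2\varepsilon .
$$

Take $\varepsilon=\delta/2$.

*Item 2:* If $\mathsf B=0$, item 1 supplies the models. Conversely, $(I-P)S=0$ gives

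$$
\mathsf B=\|(I-P)(\mathcal T-SG)\|\le\mathsf E(G)
$$

for every $G$, so arbitrarily small errors force $\mathsf B=0$.

*Universal kernels:* Each $w_i$ has the form $a(\boldsymbol x)b(\boldsymbol u)$ with $a,b$ bounded and continuous. Take $a_n\in\mathcal H_X$ and $b_n\in\mathcal H_U$ converging uniformly to $a$ and $b$. Then $a_nb_n\in\mathcal H_Z$ converges to $w_i$ uniformly, and hence in $L^2_\nu$. Thus $Pw_i=w_i$ for all $i$, and

$$
\mathsf B=\|(I-P)(\mathcal T-L)\|\le\varepsilon .
$$

As $\varepsilon$ was arbitrary, $\mathsf B=0$. ∎

The proof used neither Assumption 1, nor separability, nor the differentiability of $\mathsf f$.

**Remark 1 (Choice of norm).** The proof of item 1 in [1] makes $P\mathcal T-G$ small as an operator from $\mathcal H_X$ to $\mathcal H_Z$. This is not possible in general, even if $P\mathcal T$ takes values in $\mathcal H_Z$.

For example, let $\mathbb X=\mathbb U=[0,1]$ with Lebesgue measures, let $\mathsf f(x,u)=x$, and take $k_Z=k_X(x,x')(1+uu')$ with $k_X$ Gaussian. The elements of $\mathcal H_Z$ are the functions $h_0(x)+uh_1(x)$, with squared norm $\|h_0\|^2+\|h_1\|^2$. Here $S$ is injective and $P\mathcal T=SJ$, where $[Jh](x,u)\triangleq h(x)$ is an isometry. Since $\mathcal H_X$ is infinite-dimensional, every finite-rank $G$ annihilates a unit vector, so $\|J-G\|\ge1$. The proof above compares operators only after inclusion in $L^2_\nu$ and does not meet this obstruction.

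### C. Predicting observables uniformly

Because (1) holds pointwise, the same construction gives more than mean-square accuracy.

**Corollary 1.** In the setting of Theorem 1, let $\mathcal H_X$ and $\mathcal H_U$ be $C_0$-universal. For each $\delta>0$ there is a finite-rank $G$, independent of $\nu$ and $\mu'$, such that

$$
\|h\circ\mathsf f-Gh\|_\infty\le\delta\|h\|\qquad\text{for all }h\in\mathcal H_X. \tag{3}
$$

Its regression risk $\int\|\phi_X(\mathsf f(\boldsymbol z))-G^*\phi_Z(\boldsymbol z)\|^2\,d\nu$ is at most $\delta^2$ for every data distribution $\nu$.

*Proof:* Set $\varepsilon=\delta/2$. As shown above, each $w_i$ is a uniform limit of elements of $\mathcal H_Z$. Choose the $g_i$ in (2) such that $\sum_i\|\psi(\boldsymbol z^{(i)})\|\,\|w_i-g_i\|_\infty\le\varepsilon$. Together with (1), this gives (3). Next,

$$
h(\mathsf f(\boldsymbol z))-[Gh](\boldsymbol z)=\langle h,\psi(\boldsymbol z)-G^*\phi_Z(\boldsymbol z)\rangle .
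$$

Taking the supremum over $\|h\|\le1$ bounds the integrand of the risk by $\delta^2$ at every point. ∎

**Remark 2 (Rank).** Suppose that $\psi$ has Lipschitz constant $\ell>0$ with respect to $\|\cdot\|_\infty$ and that $\mathbb Z$ lies in a cube of side $D$. The mesh $\eta=\delta/(4\ell)$ is then admissible, and the models above have rank at most $(3+4\ell D/\delta)^d$. This bound is explicit, but spectral truncation can give much smaller ranks.

## IV. Conclusion

We proved the arbitrary-accuracy theorem for control Koopman operators from one interpolation inequality. The finite number of hat functions gives the finite rank, and their product form gives the vanishing bias. The result concerns the existence of accurate models, and we make no claim about rates of estimation from data.

## Appendix

*Unbounded domains and discontinuous dynamics:* Compact domains and continuous dynamics are standing hypotheses of [1], but the method does not depend on them. We show that Theorem 1 remains true under Assumptions 1 and 2 if $\mathbb X,\mathbb U$ are only closed and $\mathsf f$ is only Borel measurable. Here $C_0$-universality means uniform density in the continuous functions that vanish at infinity.

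By Assumption 2, $S$ is bounded and the set $\{\boldsymbol x:k_X(\boldsymbol x,\boldsymbol x)>\kappa^2\}$ is $\mu'$-null for some $\kappa>0$. Applying Assumption 1 to the indicator of this set shows that $\|\psi\|\le\kappa$ holds $\nu$-a.e.

We use Lusin's theorem with inner regularity [11, Chapter 7] in the following form. Given a Borel probability measure and a Borel map between subsets of Euclidean spaces, every Borel set of full measure contains compact sets of measure arbitrarily close to one on which the restricted map is continuous. Hence there is a compact $\mathbb K\subseteq\mathbb Z$ with $\nu(\mathbb Z\setminus\mathbb K)\le\varepsilon^2$ such that $\psi|_{\mathbb K}$ is continuous and has norm at most $\kappa$.

Construct $L$ with $\mathbb K$ in place of $\mathbb Z$. Then (1) holds on $\mathbb K$. Outside $\mathbb K$, the retained hat functions sum to at most one, so $|h\circ\mathsf f-Lh|\le2\kappa\|h\|$ holds $\nu$-a.e. Therefore

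$$
\|\mathcal T-L\|^2\le(1+4\kappa^2)\,\varepsilon^2,
$$

which gives the conclusion of Lemma 1 after rescaling $\varepsilon$. The two factors of each hat function have compact support, so universality applies to them, and the proof of Theorem 1 goes through unchanged. ∎
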